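\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exponent $8/3$ in the Problem of Finding a Stationary Point\\
of a Weakly Convex Integral Functional\\ by a Deterministic Pointwise Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies the number of iterations needed to find a stationary point of a nonsmooth nonconvex control problem by a pointwise method, that is, by a method which examines the integrand at all time moments independently. The functional is bounded below and has two terms. The first is the integral of a Lipschitz weakly convex function of $d$ variables, measurable in time. The second is a known convex functional, which carries the relation between the trajectory and its derivative and any other convex constraints. A deterministic method is constructed that makes the $L^2$-norm of the gradient of the Moreau envelope at most $\varepsilon$ in $\varepsilon^{-8/3}$ rounds of pointwise subgradient evaluations, up to a factor polynomial in $d$ and $\ln(1/\varepsilon)$. The bound involves neither a discretization rank nor the curvature of the convex term. Subgradient and smoothing methods give the exponents $4$ and $3$. It is then proved that for $d\geqslant C\ln(1/\varepsilon)$ and a suitable convex constraint every deterministic pointwise method needs $c\,\varepsilon^{-8/3}$ rounds. Thus the exponent $8/3$ is exact for this class among bounds polynomial in $d$. The upper bound extends to systems whose right-hand sides are differences of Lipschitz convex functions; for them the minimum condition is obtained approximately for one selection of the superdifferential.
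\end{abstract}

\section{Introduction}

A nonsmooth control problem is usually discretized before it is solved, and the guarantees of the solver then depend on the grid. Fominyh \cite{Fom} proposed to stay in the functional space and to regard the trajectory and its derivative as independent variables. The nonsmooth part of the problem becomes the integral of a function of a few variables, and its quasidifferential \cite{DR} can be computed separately at each time moment. He names this independence as the principal advantage of his descent method. As its main drawback he names the possibly very large number of iterations, and he notes that convergence is not guaranteed. This leads to the question of the present paper: how many iterations does a pointwise method really need?

We answer it for functionals $\int\varphi(\xi(t),t)\,dt+G(\xi)$, where $\varphi(\cdot,t)$ is Lipschitz and weakly convex on $\R^d$ and $G$ is an arbitrary known convex functional. An iteration, called a round, evaluates $\varphi$ and a subgradient once at every time moment. Theorem~\ref{upper} gives a deterministic method that finds an $\varepsilon$-stationary point in $\varepsilon^{-8/3}$ rounds, up to a polynomial in $d$ and $\ln(1/\varepsilon)$. Theorem~\ref{lower} shows that no deterministic pointwise method has a smaller exponent on this class once $d\geqslant C\ln(1/\varepsilon)$. Corollary~\ref{dc} extends the upper bound, with a weaker notion of stationarity, to right-hand sides that are differences of Lipschitz convex functions.

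Let us review the closest results. In \cite{DD} the gradient of the Moreau envelope is used as the measure of stationarity for weakly convex functions, and the subgradient method is shown to need $O(\varepsilon^{-4})$ steps. In \cite{DP} and \cite{BW} smoothing gives the order $\varepsilon^{-3}$, up to logarithms, for composite problems with available proximal mappings. The proximal mapping of an integral functional is pointwise, so this order is the benchmark here; we know of no better exponent for arbitrary $G$. For smooth functions the exact dimension-free order is $\varepsilon^{-2}$ \cite{CDHS}. In \cite{DJLPY} sums of low-dimensional convex functions are minimized with a nearly linear total number of subgradients. The queries there are sequential, so their number grows with the number of summands. Lower bounds for parallel convex optimization go back to \cite{Nem}; they rely on a large dimension of the queried function.

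Several known ideas enter the proofs. The outer loop is a proximal model step, as in \cite{DD}. The inner loop is an extrapolated primal-dual iteration in the manner of \cite{CP,RS}. Its dual metric is weighted by entropically regularized primal variables; this is Sherman's area convexity \cite{She}, see also \cite{CST}. The logarithm of the determinant is used as in the method of inscribed ellipsoids \cite{TKE}. Splitting methods have been combined with barriers and with rescaling in \cite{LMYZ,XF}. The lower bound uses pointer chasing \cite{NW}, the offsets of \cite{Nem} and monotone gates similar to those of \cite{CDHS}. What we add in the upper bound is a pointwise problem that also produces a metric for the next cycle. What we add in the lower bound is a way to reuse the same time moments for $\varepsilon^{-2}$ consecutive convex obstacles without creating false stationary points.

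\section{Basic Definitions and Notation}

Section 3 states the problem. Section 4 contains the upper bound and reduces it to a convex problem. The pointwise subproblem is studied in Section 5, and the method is described and justified in Section 6. The lower bound is proved in Section 7. Section 8 discusses the scope of the results.

The time interval is scaled to $[0,1]$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2_d=L^2([0,1];\R^d)$. Both scalar products are written $\ip{\cdot}{\cdot}$. We put $|s|_1=\sum_i|s_i|$ and $\|s\|_1=\int|s(t)|_1dt$. Integrals are over $[0,1]$, and the argument $t$ is often omitted. Unspecified constants $c,C$ are positive and absolute.

A function $\varphi$ is \emph{$\rho$-weakly convex} if $\varphi+\frac\rho2|\cdot|^2$ is convex, and \emph{$\rho$-strongly convex} if $\varphi-\frac\rho2|\cdot|^2$ is convex; the same terms apply to functionals. For weakly convex $\varphi$ put $\partial\varphi(y)=\partial(\varphi+\frac\rho2|\cdot|^2)(y)-\rho y$. Such a function is quasidifferentiable, with the quasidifferential $[\partial\varphi(y),\{0\}]$. The derivative of $F$ at $\xi$ in the direction $h$ is $F'(\xi;h)$.

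We use the \emph{center of gravity method} \cite[Theorem 2.1]{Bub}. If a continuous convex function has oscillation at most $V$ on a convex body in $\R^l$, then after $k$ evaluations of the function and a subgradient this method finds a point whose value is within $V(1-1/e)^{k/l}$ of the minimum. Its steps are Borel functions of the data, so measurability in $t$ is preserved when it is run at all time moments.

\section{Statement of the Problem}

Consider on $L^2_d$ the functional
\begin{equation}\label{F}
F(\xi)=\int\varphi(\xi(t),t)\,dt+G(\xi)
\end{equation}
under the following assumptions.
\begin{itemize}
\item[(A1)] $\varphi(\cdot,t)$ is $L$-Lipschitz and $\rho$-weakly convex on $\R^d$, where $L,\rho>0$; $\varphi(y,\cdot)$ is integrable for every $y$.
\item[(A2)] $G:L^2_d\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
\item[(A3)] A point $\xi^0$ is given with $F(\xi^0)-\inf F\leqslant\Delta<\infty$.
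\end{itemize}

The model example is the problem of bringing the system $\dot x=f(x,u,t)$, $x\in\R^n$, from $x_0$ to $x_1$ with controls in a parallelepiped $U\subset\R^m$ and a running cost $f_0$. Following \cite{Fom}, put $\xi=(x,z,u)$, $d=2n+m$ and
\begin{equation}\label{model}
\varphi(\xi,t)=f_0(x,z,u,t)+\lambda\sum_{i=1}^n|z_i-f_i(x,u,t)|,\qquad\lambda>0 .
\end{equation}
As $G$ take the indicator of the constraints $x(t)=x_0+\int_0^tz$, $x(1)=x_1$, $u(t)\in U$, or the penalties of \cite{Fom} for them with any weights. Assumption (A1) holds for data integrable in $t$ if, uniformly in $t$, the function $f_0$ is Lipschitz and weakly convex and $f$ is Lipschitz with a Lipschitz derivative. Nonsmooth $f$ is treated in Corollary~\ref{dc}.

For $\xi\in L^2_d$ let $\bar\xi$ be the minimizer of the strongly convex functional $F+\rho\|\cdot-\xi\|^2$. The number
\[
\Theta(\xi)=2\rho\|\bar\xi-\xi\|
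\]
is the norm of the gradient of the Moreau envelope. We call $\xi$ \emph{$\varepsilon$-stationary} if $\Theta(\xi)\leqslant\varepsilon$. In this case
\begin{equation}\label{stat}
\|\bar\xi-\xi\|\leqslant\frac{\varepsilon}{2\rho},\qquad F'(\bar\xi;h)\geqslant-\varepsilon\|h\|\quad\text{for all }h .
\end{equation}
Thus the minimum condition of \cite{Fom} holds with accuracy $\varepsilon$ at a point close to $\xi$.

A \emph{pointwise method} knows $G$, $\xi^0$ and all the constants. In one \emph{round} it chooses a measurable function $y:[0,1]\to\R^d$. It receives, for every $t$, the value $\varphi(y(t),t)$ and a vector of $\partial\varphi(y(t),t)$ depending measurably on $t$. Calculations that do not involve $\varphi$ are not counted. All methods in the paper are deterministic.

\medskip\noindent{\bf Complexity Problem.} Find the number of rounds that a pointwise method needs to produce an $\varepsilon$-stationary point of every functional satisfying (A1)--(A3).

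\section{Reduction to a Convex Problem}

\begin{theorem}\label{upper}
Let (A1)--(A3) hold and $0<\varepsilon\leqslant L$. There is a pointwise method that finds an $\varepsilon$-stationary point in at most
\begin{equation}\label{bound}
C\,d^{\,7}\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\Big(\frac L\varepsilon\Big)^{2/3}\ln^3\frac{2dL}{\varepsilon}
\end{equation}
rounds.
\end{theorem}

The theorem rests on the following statement, proved in Sections 5 and 6.

\begin{proposition}\label{inner}
Let $g(y,t)$ be measurable in $t$, convex and $1$-Lipschitz in $y$, with $\big|g(y,t)-|y|\big|\leqslant2$. Let $G_1$ be a known proper, lower semicontinuous, $1$-strongly convex functional, and let $0<\delta\leqslant1$. Then
\[
\Phi(\xi)=\int g(\xi(t),t)\,dt+G_1(\xi)
\]
can be minimized within $\delta$ in $Cd^{\,7}\delta^{-1/3}\ln^3(2d/\delta)$ rounds of queries to $g$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{upper}]
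Measuring $\xi$ in the units $L/\rho$ and $F$ in the units $L^2/\rho$, we may assume $L=\rho=1$. Let $\xi$ be the current point, $F(\xi)<\infty$. Put $\varphi_0(y)=\varphi(\xi(t)+y,t)-\varphi(\xi(t),t)$ and
\[
4g(y,t)=\begin{cases}\max\{\varphi_0(y)+\tfrac12|y|^2,\ 4|y|-2\},&|y|\leqslant1,\\ 4|y|-2,&|y|\geqslant1.\end{cases}
\]
Since $|\varphi_0(y)|\leqslant|y|$, the second expression is the larger one near the unit sphere. Hence $g$ is locally convex, and so convex. It satisfies the other conditions of Proposition~\ref{inner}, and
\[
\varphi_0(y)\leqslant4g(y,t)\leqslant\varphi_0(y)+4|y|^2,
\]
because $5r-2\leqslant4r^2$ for all $r$. Apply the proposition with $G_1(y)=\frac14G(\xi+y)+\frac12\|y\|^2$, and let $\xi_+$ be the sum of $\xi$ and the result. Then
\[
F(\xi_+)\leqslant\inf_y\big\{F(\xi+y)+6\|y\|^2\big\}+4\delta .
\]
Let $v=\bar\xi-\xi$. Strong convexity of $F+\|\cdot-\xi\|^2$ gives $F(\xi+sv)+s^2\|v\|^2\leqslant F(\xi)-\frac s2\|v\|^2$ for $s\in[0,1]$. Taking $y=v/20$, we obtain
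\[
F(\xi_+)\leqslant F(\xi)-\Theta(\xi)^2/320+4\delta .
\]
Put $\delta=\varepsilon^2/2560$. If $F(\xi)-F(\xi_+)\leqslant\varepsilon^2/640$, then $\Theta(\xi)\leqslant\varepsilon$ and the method returns $\xi$. Otherwise it continues from $\xi_+$. By (A3) it makes at most $1+640\Delta/\varepsilon^2$ such steps.
\end{proof}

\begin{corollary}\label{dc}
Let the integrand in \eqref{F} be $\varphi-\psi$, where $\varphi$ satisfies (A1), and $\psi$ is convex, $L$-Lipschitz in $y$ and integrable in $t$. Suppose that $\varphi$ and $\psi$ can be queried separately, that (A2) and (A3) hold, and that $0<\varepsilon\leqslant L$. Then within the bound \eqref{bound} one finds a point $\xi$ and a measurable selection $w(t)\in-\partial\psi(\xi(t),t)$ such that $\xi$ is $\varepsilon$-stationary for $F_w=\int\varphi\,dt+\ip{w}{\cdot}+G$.
\end{corollary}

\begin{proof}
As in the DC algorithm \cite{PL}, at the current point $\xi$ query $w$, and apply the step and the stopping test of the preceding proof to $F_w$. Convexity of $\psi$ gives $F(\xi)-F(\xi_+)\geqslant F_w(\xi)-F_w(\xi_+)$, so the number of steps is bounded as before.
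\end{proof}

The corollary applies to \eqref{model} when $f_i=f_i^+-f_i^-$ with Lipschitz convex $f_i^\pm$, since
\[
|z_i-f_i|=\max\{z_i+2f_i^-,\,2f_i^+-z_i\}-(f_i^++f_i^-).
\]

\section{The Pointwise Problem and Its Minimum Conditions}

From here on the letters $x,z,u,m,\lambda$ no longer refer to the control system. In Sections 5 and 6 the assumptions of Proposition~\ref{inner} are in force. Put
\[
\kappa=10^{-3},\quad \mu=\frac{16d^{3/2}}{\kappa},\quad R=\frac{c\,\delta^{1/3}}{d^2},\quad\tau=R^3,\quad
K=\Big\lceil\frac{4096\,\mu\sqrt d\,\ln(1/\tau)}{\kappa R}\Big\rceil .
\]
Since $R\ln(1/R)\leqslant2R^{3/4}$, the absolute constant $c$ can be taken so small that
\begin{equation}\label{par}
29d\tau\leqslant\delta,\qquad3R^2\leqslant\kappa,\qquad2dR^2K\leqslant\mu .
\end{equation}

Let $e_1,\dots,e_{2d}$ be the coordinate unit vectors and their negatives. For a symmetric positive definite matrix $A$ define
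\[
S(x,A)=\frac1{2d}\sum_{i=1}^{2d}g(x+Ae_i),\qquad
\Gamma(y,A)=\min_{v+w=y}\big\{R^2\ip{v}{A^{-1}v}+R|w|\big\}.
\]
Both functions are jointly convex. Also $S(x,A)\geqslant g(x)$, and $\Gamma$ is even in $y$. Put $H(y)=\min\{|y|^2,R|y|\}$.

Fix $t$, vectors $y_0,q_0\in\R^d$ and a symmetric matrix $W\succeq\tau I$.

\medskip\noindent{\bf Pointwise Problem.} Over $x\in\R^d$ and $\tau I\preceq A\preceq2dR^2I$, minimize within $\tau^3$ the convex function
\[
\Psi(x,A)=S(x,A)-\tau\ln\det A-\ip{q_0}{x}+\tfrac12\ip{x-y_0}{W^{-1}(x-y_0)} .
\]
Return $x$, $A$ and $q=q_0+W^{-1}(y_0-x)$.

\begin{lemma}\label{point}
1) The Pointwise Problem can be solved with $Cd^3\ln(1/\tau)$ queries to $g(\cdot,t)$.

2) Its output satisfies $|q|\leqslant2$ and, for every $x^*\in\R^d$,
\begin{equation}\label{cert}
S(x,A)+\kappa\Gamma(x-x^*,A)\leqslant g(x^*)+\ip{q}{x-x^*}+11d\tau+10\kappa H(x-x^*).
\end{equation}
\end{lemma}

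\begin{proof}
1) Let $\Psi_0$ be the known function obtained from $\Psi$ by replacing $g(y)$ with $|y|$. Then $|\Psi-\Psi_0|\leqslant2$. The minimizer of $\Psi$ lies in the convex body $\{\Psi_0\leqslant\min\Psi_0+4\}$, on which $\Psi$ has oscillation at most $8$. The dimension is at most $2d^2$, and an evaluation of $\Psi$ costs $2d$ queries. Apply the center of gravity method.

2) Compare $(x,A)$ with $(1-\sigma)(x,A)+\sigma(x',A')$, where $(x',A')$ is feasible and $0<\sigma\leqslant1/2$. By convexity of $S$,
\begin{equation}\label{vi}
0\leqslant\tau^3+\sigma\big[S(x',A')-S(x,A)-\ip{q}{x'-x}\big]+\frac{\sigma^2|x'-x|^2}{2\tau}-\tau\ln\frac{\det((1-\sigma)A+\sigma A')}{\det A}.
\end{equation}
If $q\ne0$, the choice $x'=x+q/|q|$, $A'=A$, $\sigma=\tau$ gives $|q|\leqslant\frac32+\tau^2\leqslant2$.

Put $y=x-x^*$ and $\Lambda=S(x,A)-g(x^*)-\ip qy$. By continuity we may assume $y\neq0$; let $u=y/|y|$. For $0<\lambda\leqslant1$ and $0\leqslant a\leqslant\min\{\lambda|y|/2,\,dR^2\}$ take
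\[
x'=x-\lambda y/2,\qquad A'=\tau I+a\,uu^{\top}.
\]
The points $x'\pm a\,uu^\top e_i$ lie in the segment $[x-\lambda y,x]$ and are symmetric about its midpoint. Therefore
\[
S(x',A')\leqslant\tau+\tfrac12g(x)+\tfrac12g(x-\lambda y)\leqslant\tau+(1-\tfrac\lambda2)S(x,A)+\tfrac\lambda2g(x^*).
\]
If $\sigma a\leqslant\tau$, the logarithm in \eqref{vi} is at least
\[
d\ln(1-\sigma)+\ln\big(1+\sigma a\ip u{A^{-1}u}\big)\geqslant-2\sigma d+\tfrac12\sigma a\ip u{A^{-1}u}.
\]
So \eqref{vi} yields
\begin{equation}\label{vi2}
\frac\lambda2\Lambda+\frac{\tau a}2\ip u{A^{-1}u}\leqslant(2d+1)\tau+\frac{\tau^3}\sigma+\frac{\sigma|y|^2}{8\tau}.
\end{equation}
With $\lambda=1$, $a=0$, $\sigma=\tau^2/(1+|y|)$ we get
\begin{equation}\label{plain}
\Lambda\leqslant8d\tau+3\tau|y| .
\end{equation}
If $|y|>R$, then $\Gamma(y,A)\leqslant R|y|=H(y)$ and $3\tau|y|\leqslant\kappa H(y)$, and \eqref{cert} follows.

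If $|y|\leqslant R$, take $\lambda=\min\{1,2dR^2/|y|\}$, $a=\lambda|y|/2$, $\sigma=\tau^2$. The right side of \eqref{vi2} is at most $5d\tau$, whence
\[
\Lambda+\frac{\tau}{2|y|}\ip y{A^{-1}y}\leqslant\frac{10d\tau}\lambda\leqslant10d\tau+5R|y| .
\]
Average this inequality and \eqref{plain} with the weights $2\kappa|y|/R$ and $1-2\kappa|y|/R$. The result is $\Lambda+\kappa R^2\ip y{A^{-1}y}\leqslant11d\tau+10\kappa|y|^2$, which implies \eqref{cert}.
\end{proof}

\section{The Pointwise Descent Method}

Let $\xi^*$ be the minimizer of $\Phi$. Call $(\xi,A)$ \emph{admissible} if $G_1(\xi)<\infty$ and $A(t)$ is a measurable symmetric matrix with $\frac\tau2I\preceq A(t)\preceq2dR^2I$. Define the error of such a pair by
\[
E(\xi,A)=\Big[\int S(\xi,A)\,dt+G_1(\xi)-\Phi(\xi^*)\Big]+\kappa\int\Gamma(\xi-\xi^*,A)\,dt .
\]
The term in square brackets is at least $\Phi(\xi)-\Phi(\xi^*)\geqslant\frac12\|\xi-\xi^*\|^2$.

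We describe one \emph{cycle}, which starts from an admissible pair $(\xi_0,A_0)$. Query $q_0(t)\in\partial g(\xi_0(t),t)$. The auxiliary variable is $\zeta=(v,s)\in L^2_d\times L^2_{2d}$, subject to $s_i(t)\geqslant\tau$. Put
\[
z(\zeta)=\xi_0+v+\sum_is_ie_i,\qquad W^0=\frac K\mu A_0,\qquad W(s)=W^0+\frac1\mu\sum_is_ie_ie_i^\top .
\]
By \eqref{par} and $K\geqslant2\mu$ we have $\tau I\preceq W^0\preceq I$. Define $h$ on $[\tau,\infty)$ by $h''(s)=1+1/s$ and $h(\tau)=h'(\tau)=0$. Let
\[
\omega(\zeta)=256\mu\int\Big(\frac{\ip v{A_0^{-1}v}}{2K}+\sum_ih(s_i)\Big)dt,\qquad
D(\zeta,\zeta')=\omega(\zeta)-\omega(\zeta')-\ip{\nabla\omega(\zeta')}{\zeta-\zeta'} .
\]
The functional $\omega$ is strongly convex and has a Lipschitz gradient.

Set $\zeta_0=(0,(\tau,\dots,\tau))$, $Y_0=0$, $\ell_0=0$, and write $\hat q_k=q_k-q_0$. For $k=1,\dots,K$ do the following.

(a) Find the unique minimizer $\zeta_k=(v_k,s_k)$ of the known functional
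\begin{equation}\label{master}
G_1(z(\zeta))+\ip{q_{k-1}}{z(\zeta)}+\ell_{k-1}(\zeta)+\frac R\mu\|s\|_1+D(\zeta,\zeta_{k-1}).
\end{equation}
Put $z_k=z(\zeta_k)$ and $W_k=W(s_k)$; also $W_0=W(s_0)$.

(b) At every $t$ solve the Pointwise Problem with $y_0=z_k+Y_{k-1}$ and $W=W_k$. Denote the output by $x_k,A_k,q_k$. Put $Y_k=W_k\hat q_k$, so that
\begin{equation}\label{xz}
x_k=z_k-(Y_k-Y_{k-1}).
\end{equation}

(c) Put $r_k=q_k-q_{k-1}$ and define the affine functional
\[
\ell_k(\zeta)=\ip{r_k}{z(\zeta)}+\tfrac12\ip{\hat q_k}{W(s)\hat q_k}-\tfrac12\ip{\hat q_{k-1}}{W(s)\hat q_{k-1}} .
\]

Let $\bar z,\bar x,\bar A$ be the averages over $k=1,\dots,K$. The result of the cycle is the admissible pair
\[
\xi_+=\tfrac{15}{16}\bar z+\tfrac1{16}\xi_0,\qquad A_+=\tfrac{15}{16}\bar A+\tfrac1{32}A_0 .
\]

\begin{lemma}\label{cycle}
One has $E(\xi_+,A_+)\leqslant\frac12E(\xi_0,A_0)+14d\tau$.
\end{lemma}

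\begin{proof}
Write $E_0=E(\xi_0,A_0)$ and $\|r\|_k^2=\ip r{W_kr}$. By Lemma~\ref{point}, $|\hat q_k|\leqslant3$ and $|r_k|\leqslant4$ at every $t$.

1) \emph{Cross terms.} Let $D_h(s,s')=h(s)-h(s')-h'(s')(s-s')$. Since $h''(s)\geqslant1/s$, we have $D_h(s,s')\geqslant(s-s')^2/(2\max\{s,s'\})$. For $|a|\leqslant1$ it follows that
\[
|s-s'||a|\leqslant D_h+\tfrac12\max\{s,s'\}a^2\leqslant D_h+\tfrac12\min\{s,s'\}a^2+\tfrac12|s-s'||a|,
\]
that is,
\begin{equation}\label{scalar}
|s-s'||a|\leqslant2D_h(s,s')+\min\{s,s'\}a^2 .
\end{equation}
Use \eqref{scalar} with $a=\ip{r_k}{e_i}/(16\mu)$, and Young's inequality for the component $v$. If one of $\zeta,\zeta'$ equals $\zeta_k$, we get
\[
\int\Big(|\ip{r_k}{v-v'}|+\sum_i|\ip{r_k}{e_i}|\,|s_i-s_i'|\Big)dt\leqslant\tfrac18D(\zeta,\zeta')+\tfrac1{16}\|r_k\|_k^2 .
\]
The coefficient of $s_i$ in $\ell_k$ is $\ip{r_k}{e_i}\big(1+\ip{\hat q_k+\hat q_{k-1}}{e_i}/(2\mu)\big)$, of modulus at most $2|\ip{r_k}{e_i}|$. Hence
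\begin{align}
|\ell_k(\zeta)-\ell_k(\zeta_k)|&\leqslant\tfrac14D(\zeta,\zeta_k)+\tfrac18\|r_k\|_k^2,\label{c1}\\
|\ip{r_k}{(W_k-W_{k-1})\hat q_{k-1}}|&\leqslant\tfrac18D(\zeta_k,\zeta_{k-1})+\tfrac1{16}\|r_k\|_k^2 .\label{c2}
\end{align}

2) \emph{Summation.} Let $\zeta^*=(v^*,s^*)$ be any feasible point with $z(\zeta^*)=\xi^*$, and put $\zeta_{K+1}=\zeta^*$. Denote
\[
B_k=G_1(z_k)-G_1(\xi^*)+\tfrac12\|z_k-\xi^*\|^2+\frac R\mu\big(\|s_k\|_1-\|s^*\|_1\big).
\]
Optimality of $\zeta_k$ in \eqref{master} and strong convexity of $G_1$ give
\[
B_k+\ip{q_{k-1}}{z_k-\xi^*}+\ell_{k-1}(\zeta_k)-\ell_{k-1}(\zeta^*)\leqslant D(\zeta^*,\zeta_{k-1})-D(\zeta^*,\zeta_k)-D(\zeta_k,\zeta_{k-1}).
\]
Sum over $k$ and add $\sum_{k=1}^K[\ell_k(\zeta_k)-\ell_k(\zeta_{k+1})]$ to both sides. By \eqref{c1},
\begin{equation}\label{sum}
\sum_kB_k+\Sigma\leqslant D(\zeta^*,\zeta_0)-\tfrac34D(\zeta^*,\zeta_K)-\tfrac34\sum_kD(\zeta_k,\zeta_{k-1})+\tfrac18\sum_k\|r_k\|_k^2,
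\end{equation}
where
\begin{align*}
\Sigma&=\sum_k\big[\ip{q_{k-1}}{z_k-\xi^*}+\ell_k(\zeta_k)-\ell_k(\zeta^*)\big]\\
&=\sum_k\big[\ip{q_k}{z_k-\xi^*}+\tfrac12\|\hat q_k\|_k^2-\tfrac12\|\hat q_{k-1}\|_k^2\big]-\tfrac12\ip{\hat q_K}{W(s^*)\hat q_K}.
\end{align*}
Expanding the squares, one checks the identity
\begin{align*}
\tfrac12\|\hat q_k\|_k^2-\tfrac12\|\hat q_{k-1}\|_k^2={}&-\ip{\hat q_k}{Y_k-Y_{k-1}}+\|\hat q_k\|_k^2-\|\hat q_{k-1}\|_{k-1}^2\\
&+\tfrac12\|r_k\|_k^2+\ip{r_k}{(W_k-W_{k-1})\hat q_{k-1}} .
\end{align*}
Moreover, $\|\hat q_K\|_K^2-\frac12\ip{\hat q_K}{W(s^*)\hat q_K}\geqslant-\|s^*\|_1$. With \eqref{xz} and \eqref{c2} this gives
\[
\Sigma\geqslant\sum_k\big[\ip{q_k}{x_k-\xi^*}+\tfrac7{16}\|r_k\|_k^2-\tfrac18D(\zeta_k,\zeta_{k-1})\big]+\ip{q_0}{Y_K}-\|s^*\|_1 .
\]
By \eqref{scalar} with $a=1$ we have $\frac34D(\zeta^*,\zeta_K)\geqslant\|s_K\|_1-2\|s^*\|_1$. Thus \eqref{sum} implies
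\begin{equation}\label{sum2}
\sum_k\big[B_k+\ip{q_k}{x_k-\xi^*}+\tfrac14\|r_k\|_k^2\big]+\ip{q_0}{Y_K}+\|s_K\|_1\leqslant D(\zeta^*,\zeta_0)+3\|s^*\|_1 .
\end{equation}

By \eqref{xz}, the vector $x_k-\xi^*$ is the sum of $z_k-\xi^*$, of $-W^0r_k$ and of a vector of length at most $3(|s_k|_1+|s_{k-1}|_1)/\mu$. Its length is at most three times the largest of these lengths. Since $W^0\preceq I$,
\[
\int H(x_k-\xi^*)\,dt\leqslant9\Big(\|z_k-\xi^*\|^2+\|r_k\|_k^2+\frac R\mu\big(\|s_k\|_1+\|s_{k-1}\|_1\big)\Big).
\]
Integrate \eqref{cert} with $x^*=\xi^*(t)$ and sum over $k$. As $180\kappa<1/4$, the terms with $H$ are absorbed by the left side of \eqref{sum2}, except for the one with $\|s_0\|_1=2d\tau$. Divide by $K$ and use convexity. For the quantity
\[
V=\int\big(S(\bar x,\bar A)+\kappa\Gamma(\bar x-\xi^*,\bar A)\big)dt+G_1(\bar z)-\Phi(\xi^*)+\frac{\ip{q_0}{Y_K}+\|s_K\|_1}K
\]
we obtain
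\begin{equation}\label{V}
V\leqslant12d\tau+\frac{D(\zeta^*,\zeta_0)}K+\Big(\frac R\mu+\frac3K\Big)\|s^*\|_1 .
\end{equation}

3) \emph{Choice of $\zeta^*$.} Let $\xi^*-\xi_0=v^*+w^*$ attain the minimum in $\Gamma(\xi^*-\xi_0,A_0)$ at every $t$. This splitting is unique, hence measurable. Comparison with $v=0$ shows that $|w^*|\leqslant|\xi^*-\xi_0|$. Put $s_i^*=\tau+\max\{\ip{w^*}{e_i},0\}$. Then $z(\zeta^*)=\xi^*$ and $|s^*|_1\leqslant2d\tau+\sqrt d\,|w^*|$. Since $h(\tau+a)\leqslant a\ln(1/\tau)+a^2$ for $a\geqslant0$, the choice of $K$ gives
\[
\frac{D(\zeta^*,\zeta_0)}K\leqslant\frac\kappa{16}\int\big(R^2\ip{v^*}{A_0^{-1}v^*}+R|w^*|\big)dt+\frac1{16}\|\xi^*-\xi_0\|^2 .
\]
Also $(R/\mu+3/K)\sqrt d\leqslant\kappa R/8$. Therefore \eqref{V} yields $V\leqslant13d\tau+E_0/4$.

4) \emph{The new pair.} By \eqref{xz},
\[
\bar z-\bar x=\frac{Y_K}K=\frac{A_0\hat q_K}\mu+b,\qquad|b|\leqslant\frac{3|s_K|_1}{\mu K}.
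\]
Put $p=15\hat q_K/\mu$. Then $|p|_1\leqslant1/(4d)$ and
\begin{equation}\label{mix}
(\xi_+,A_+)=\tfrac{15}{16}(\bar x+b,\bar A)+\tfrac1{16}(\xi_0+A_0p,\,A_0/2).
\end{equation}
The function $y\mapsto g(\xi_0+A_0y)-g(\xi_0)-\ip{q_0}{A_0y}$ is convex, nonnegative and zero at the origin. Its mean over the points $e_i$ is $a=S(\xi_0,A_0)-g(\xi_0)$. So it is at most $2da$ at each $e_i$, and at most $a$ at $2p$. Consequently
\[
S(\xi_0+A_0p,A_0/2)\leqslant\tfrac12S(\xi_0,A_0)+\tfrac12g(\xi_0+2A_0p)\leqslant S(\xi_0,A_0)+\ip{q_0}{A_0p}.
\]
From the definition of $\Gamma$ and $4R^2\ip p{A_0p}\leqslant\tau$ we have
\[
\Gamma(\xi_0+A_0p-\xi^*,A_0/2)\leqslant4\Gamma(\xi_0-\xi^*,A_0)+\tau .
\]
The shift by $b$ changes $S+\kappa\Gamma$ by at most $2|b|$. Further, $\frac1{16}A_0p=\frac{15}{16}(Y_K/K-b)$, $|q_0|\leqslant1$ and $3|b|\leqslant|s_K|_1/K$. Applying convexity of $S$ and $\Gamma$ to \eqref{mix}, and convexity of $G_1$ to the definition of $\xi_+$, we conclude that
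\[
E(\xi_+,A_+)\leqslant\tfrac{15}{16}V+\tfrac14E_0+\tau\leqslant\tfrac12E_0+14d\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{inner}]
Start from the minimizer $\xi_0$ of $G_1$ and from $A_0=\tau I$. Strong convexity of $G_1$ and $\Phi$ gives
\[
\|\xi_0-\xi^*\|^2\leqslant\int(g(\xi_0)-g(\xi^*))\,dt\leqslant\|\xi_0-\xi^*\| .
\]
Hence $\|\xi_0-\xi^*\|\leqslant1$ and $E(\xi_0,A_0)\leqslant3$. After $\lceil\log_2(3/\tau)\rceil$ cycles the error is at most $29d\tau\leqslant\delta$. By Lemma~\ref{point} a cycle takes $CKd^3\ln(1/\tau)$ rounds. Finally, $K\leqslant Cd^4\delta^{-1/3}\ln(1/\tau)$ and $\ln(1/\tau)\leqslant C\ln(2d/\delta)$.
\end{proof}

\section{An Example Giving the Lower Bound}

In this section the method is given more power. In a round it may query $B$ points at each time moment, and it receives the germ of $\varphi(\cdot,t)$ at each of them. In particular, it receives the whole quasidifferential.

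\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon<c$, $B\geqslant1$ and $d\geqslant C\ln(B/\varepsilon)$. There exist a compact convex set $\mathcal K\subset L^2_d$ and a point $\xi^0\in\mathcal K$ such that, with $G$ the indicator of $\mathcal K$, every deterministic pointwise method making at most $c\,\varepsilon^{-8/3}$ rounds fails to produce an $\varepsilon$-stationary point for some $\varphi$ satisfying (A1)--(A3) with $L=\rho=\Delta=1$.
\end{theorem}

The example consists of $J$ stages, with $J$ of order $\varepsilon^{-2}$. To pass a stage, one has to follow a chain of $Q=J^{1/3}$ hidden labels, one label per round. All the chains are written on the same time moments.

\medskip\noindent\emph{The constraint.} For an integer $Q\geqslant1$ put
\[
J=Q^3,\quad N=Q^4,\quad P=2^{23}BQ^9,\quad p=\frac{2^{-10}}Q,\quad\eta=\frac{2^{-19}}{Q^2},\quad\gamma=\frac{32}Q,\quad\vartheta=\frac{2^{-11}}{JN}.
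\]
The numbers $a\in\{1,\dots,P\}$ are called \emph{labels}. Choose unit vectors $c_a\in\R^r$, $r=\lceil16\ln P\rceil$, with $\ip{c_a}{c_b}\leqslant\frac12$ for $a\neq b$. They exist by Hoeffding's inequality for random vectors with entries $\pm r^{-1/2}$. Their mutual distances are at least $1$. We take $d\geqslant5r+1$ and ignore unused coordinates.

Split $[0,1]$ into \emph{stages} $I_1,\dots,I_J$ of length $1/(2J)$ and \emph{layers} $V_1,\dots,V_Q$ of length $1/(2Q)$. On the layers choose step functions $\chi_a(t)\in\{0,1\}$ and $\sigma_a(t)\in\{-1,1\}$. On each layer, with the normalized Lebesgue measure, these $2P$ functions are to be independent, with means $p$ and $0$ respectively. A \emph{path} is a sequence of labels $\pi=(a_0,\dots,a_Q)$. Put
\[
X_\pi(t)=\chi_{a_{l-1}}(t)\,\big(1,\,c_{a_{l-1}},\,\sigma_{a_l}(t)\big)\in\R\times\R^r\times\R,\qquad t\in V_l .
\]

A \emph{configuration} consists of points $y_1,\dots,y_J$ in the unit ball of $\R^r$ and of weights $\lambda_i(\pi)\geqslant0$ with $m_i=\sum_\pi\lambda_i(\pi)\leqslant1$, $i=1,\dots,J$. Set
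\[
y_0=c_1,\quad y_{J+1}=0,\quad\alpha_i=\sum_\pi\lambda_i(\pi)c_{a_0},\quad\omega_i=\sum_\pi\lambda_i(\pi)c_{a_Q}.
\]
The configuration defines the function
\[
\xi(t)=\begin{cases}(y_{i-1},y_i,y_{i+1},\alpha_i,\omega_i,m_i),&t\in I_i,\\[2pt] \gamma\sum_{i,\pi}\lambda_i(\pi)X_\pi(t),&t\in V_1\cup\dots\cup V_Q .\end{cases}
\]
Let $\mathcal K$ be the set of these functions. It is an affine image of a compact convex set. Let $\xi^0$ correspond to $y_1=\dots=y_J=0$ and zero weights.

\medskip\noindent\emph{The integrand.} It depends on the following hidden data:
\begin{itemize}
\item distinct labels $b_0=1,b_1,\dots,b_N$, and measurable sets $E_0=\emptyset,E_1,\dots,E_N$ of measure at most $\eta/(2J)$;
\item measurable functions $\theta_a(t)\in\{-1,1\}$ and $k_a(t)\in\{1,\dots,N\}$ on the layers, such that
\begin{equation}\label{truth}
\theta_{b_k}(t)=\sigma_{b_{k+1}}(t)\qquad\text{for }t\notin E_k,\quad0\leqslant k<N .
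\end{equation}
\end{itemize}
Each $E_k$ occupies a fraction at most $\eta$ of any stage or layer. On the layers, for $X=(X^0,X^1,X^2)$, put
\[
L_a(X,t)=4\ip{c_a}{X^1}-3X^0-\theta_a(t)X^2,\qquad\varphi(X,t)=\max\Big\{0,\ \max_a\big(L_a(X,t)-\vartheta k_a(t)\big)\Big\}.
\]
For $\sigma=\pm1$ we have
\begin{equation}\label{test}
L_a((1,c_a,\sigma),t)=1-\theta_a(t)\sigma,\qquad-8\leqslant L_a((1,c_b,\sigma),t)\leqslant0\quad(b\neq a).
\end{equation}

For the stages introduce the functions
\[
\beta(v)=\max\{1-16|v|^2,0\}^2,\qquad\nu(v)=\begin{cases}|v|-|v|^2/8,&|v|\leqslant4,\\2,&|v|\geqslant4.\end{cases}
\]
The function $\beta$ has a Lipschitz gradient, and $|\nabla\beta|\leqslant16\sqrt\beta$. The function $\nu$ is $1$-Lipschitz and $\frac14$-weakly convex, takes values in $[0,2]$, and has radial derivative at least $\frac12$ for $|v|\leqslant2$. Put $u_i=c_{b_{iQ}}$ for $0\leqslant i\leqslant J$. Let $\beta_i(v)=\beta(v-u_i)$ if $t\notin E_{iQ}$, and $\beta_i=0$ if $t\in E_{iQ}$; let $\beta_{J+1}=0$. For $t\in I_i$ define
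\begin{align}
\varphi(y^-,y,y^+,\alpha,\omega,m,t)={}&\big[1-(1-\beta_i(y))(1-\beta_i(\omega))(1-\beta_{i+1}(y^+))\big]\big(\nu(y-u_i)-2\big)\notag\\
&+\beta_{i-1}(y^-)\big[(1-\beta_i(y))\,\nu(\alpha-u_{i-1})-2\big]+\frac m{16}.\label{stage}
\end{align}

On the layers $\varphi$ is convex and $6$-Lipschitz. In \eqref{stage} each function $\nu$ is multiplied by a nonnegative bounded factor with a bounded Lipschitz gradient. At any point, multiply a quadratic minorant touching $\nu$ by this factor. This shows that the product has a touching quadratic minorant of absolutely bounded curvature. Hence $\varphi$ is $C_0$-Lipschitz and $C_0$-weakly convex for an absolute constant $C_0\geqslant2$. Also $F(\xi^0)\leqslant0$ and $F\geqslant-2$.

Put $\kappa_0=2^{-24}$. An index $i\geqslant1$ is \emph{found} in a configuration if $\beta(y_i-u_i)\geqslant\kappa_0$ or $\beta(\omega_i-u_i)\geqslant\kappa_0$. The index $0$ is always regarded as found.

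\begin{lemma}\label{slope}
If $J$ is not found in a configuration, then at the corresponding point $\xi\in\mathcal K$ there is a feasible direction $h\neq0$ with $F'(\xi;h)\leqslant-\kappa_0\|h\|/(10\sqrt J)$.
\end{lemma}

\begin{proof}
Let $j<J$ be the largest found index.

1) Suppose that $y_i\ne u_i$ for some $i\leqslant j$, and take the largest such $i$. Move $y_i$ towards $u_i$ with unit speed. Then $\|h\|^2\leqslant3/(2J)$. The value $\beta_i(y_i)$ does not decrease and $\nu\leqslant2$, so no term of \eqref{stage} increases on any stage. Either $i=j$ or $y_{i+1}=u_{i+1}$. In both cases the first square bracket in \eqref{stage} is at least $\kappa_0$ on at least half of $I_i$. The value $\nu(y_i-u_i)$ decreases with speed at least $\frac12$. Thus $F'(\xi;h)\leqslant-\kappa_0/(8J)$, which suffices.

2) Suppose that $y_i=u_i$ for all $i\leqslant j$. Let $\xi'$ have the same points $y_i$ and a single nonzero weight $\lambda_{j+1}(\pi^*)=1$, where $\pi^*=(b_{jQ},\dots,b_{(j+1)Q})$. Put
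\[
h=\xi'-\xi,\qquad Z=\sum_{i\neq j+1}m_i,\qquad e=|\alpha_{j+1}-u_j| .
\]
Since $\|\gamma X_\pi\|^2=3/(2J)$ on the layers, the triangle inequality gives $\|h\|\leqslant5(1+Z)/\sqrt J$. We estimate the contributions to $2J\,F'(\xi;h)$.

\emph{Stages $i\leqslant j$.} The first term of \eqref{stage} does not depend on $\omega_i$. The second depends on $\alpha_i$ only for $t\in E_{iQ}$. The contribution is at most $(\eta-\frac1{16})m_i\leqslant-m_i/32$.

\emph{Stages $i\geqslant j+2$.} Neither $i$ nor $i-1$ is found. The contribution is at most $(32\sqrt{\kappa_0}+\kappa_0-\frac1{16})m_i\leqslant-m_i/32$.

\emph{Stage $j+1$.} The point $\omega_{j+1}$ moves towards $u_{j+1}$, so the first term does not increase. The point $\alpha_{j+1}$ moves towards $u_j$, so the second term contributes at most $-e/8$. The third contributes $(1-m_{j+1})/16\leqslant e/16$, since $|\alpha_{j+1}|\leqslant m_{j+1}$. The total is at most $-e/16$.

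\emph{Layers.} Fix $l$ and put $k=jQ+l-1$. Let $\Lambda_l$ be the $\lambda_{j+1}$-weight of the paths with $a_{l-1}=b_k$ and $a_l\neq b_{k+1}$. On $V_l$ we have
\[
\varphi(\xi(t),t)\geqslant\chi_{b_k}(t)L_{b_k}(\xi(t),t)-N\vartheta .
\]
Replace $\theta_{b_k}$ by $\sigma_{b_{k+1}}$. By \eqref{truth}, this changes the mean of the right side over $V_l$ by at most $2\gamma\eta(1+Z)$. After the replacement, \eqref{test} and independence determine the mean of $\chi_{b_k}L_{b_k}(X_\pi)$. If $a_{l-1}=b_k$, it is $p$ when $a_l\ne b_{k+1}$ and $0$ when $a_l=b_{k+1}$. If $a_{l-1}\neq b_k$, it is at least $-8p^2$. So the mean of $\varphi(\xi)$ over $V_l$ is at least
\[
\gamma p\Lambda_l-\gamma(8p^2+2\eta)(1+Z)-N\vartheta .
\]
By \eqref{truth} and \eqref{test}, the mean of $\varphi(\xi')$ is at most $2\gamma\eta$. The integrand is convex on the layers, and $\gamma pJ/Q=1/32$. Hence the layers contribute at most
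\[
-\frac1{32}\sum_l\Lambda_l+\frac Q{32}\Big(8p+\frac{4\eta}p\Big)(1+Z)+JN\vartheta\leqslant-\frac1{32}\sum_l\Lambda_l+\frac{1+Z}{1024}.
\]

Let $w_0$ be the $\lambda_{j+1}$-weight of the paths starting at $b_{jQ}$, and $w_1$ that of the paths ending at $b_{(j+1)Q}$. From $1-e\leqslant\ip{\alpha_{j+1}}{u_j}\leqslant(1+w_0)/2$ we get $w_0\geqslant1-2e$. Since $j+1$ is not found, $\frac18\leqslant|\omega_{j+1}-u_{j+1}|\leqslant2(1-w_1)$. A path with the right beginning and a wrong end is counted in some $\Lambda_l$. Therefore $\sum_l\Lambda_l\geqslant w_0-w_1\geqslant\frac1{16}-2e$. Adding all the contributions, we find
\[
2J\,F'(\xi;h)\leqslant-\frac Z{32}-\frac1{512}+\frac{1+Z}{1024}\leqslant-\frac{1+Z}{1024}.
\]
Together with the bound on $\|h\|$ this proves the lemma.
\end{proof}

\begin{lemma}\label{hide}
For every deterministic method making at most $N-1$ rounds there are hidden data with the following property. The means over $I_J$ of the components $y$ and $\omega$ of its output are both at distance at least $\frac12$ from $u_J$.
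\end{lemma}

\begin{proof}
We may assume that exactly $N-1$ rounds are made. The data are chosen while the method runs, and at each $t$ some labels become \emph{marked}. Before round $k$ the labels $b_0,\dots,b_{k-1}$ and the sets $E_0,\dots,E_{k-1}$ are fixed. Having received the queries of round $k$, do the following.

(i) Process the $B$ queries at each $t$ in order. On a stage, mark every $a$ such that $c_a$ is at distance less than $\frac12$ from one of the components $y^-,y,y^+,\omega$ of the query. There are at most four such labels. On a layer, consider the labels that are unmarked at $t$ and differ from $b_0,\dots,b_{k-1}$. For the query $X$, mark the first of them that maximizes $\ip{c_a}{X^1}$. Set $k_a(t)=k$ and choose $\theta_a(t)$ with $-\theta_a(t)X^2=|X^2|$.

(ii) Choose a new label $b_k$ for which the set $E_k$ of the moments where it is now marked has measure at most $\eta/(2J)$. At most $4BN$ labels are ever marked at one moment, so at most $8BNJ/\eta=P/2$ labels violate this requirement.

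(iii) On the layers, outside $E_{k-1}$, set $\theta_{b_{k-1}}=\sigma_{b_k}$ and $k_{b_{k-1}}=k$.

All these choices are measurable. We check that they determine the germs at the queries of round $k$. On a layer, a label whose sign is still undefined will have $k_a(t)>k$. At the query its affine function is smaller, by at least $\vartheta$, than that of the label marked for this query. It therefore does not affect the germ. On a stage, let $iQ>k$. If one of the four components of the query is at distance less than $\frac12$ from the future point $u_i$, then $t\in E_{iQ}$. Otherwise $\beta(\cdot-u_i)$ vanishes near all four components. In both cases the terms $\beta_i$ in \eqref{stage} vanish near the query. Then so do the factors of $\nu(\cdot-u_i)$, and the germ involves only data already chosen.

After the method has produced its output, carry out (ii) and (iii) for $k=N$. In choosing $b_N$ exclude also the labels, at most two, whose vectors are at distance less than $\frac12$ from the two means. Give the remaining $\theta_a(t)$ and $k_a(t)$ the values $1$ and $N$. The data satisfy \eqref{truth} and agree with all the answers.
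\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take the largest $Q$ with $C_0\varepsilon<\kappa_0/(10\sqrt J)$. For small $\varepsilon$ we have $N-1\geqslant c\,\varepsilon^{-8/3}$ and $5r+1\leqslant C\ln(B/\varepsilon)$. The functional $F/C_0$ satisfies (A1)--(A3) with $L=\rho=\Delta=1$. Run the method on it with the data of Lemma~\ref{hide}, and suppose that the output $\xi$ is $\varepsilon$-stationary.

By \eqref{stat} and Lemma~\ref{slope}, the index $J$ is found in a configuration defining $\bar\xi$. So $y_J$ or $\omega_J$ is within $\frac14$ of $u_J$. The means of $\xi$ and $\bar\xi$ over $I_J$ differ by at most $\sqrt{2J}\,\varepsilon/2<\frac14$. This contradicts Lemma~\ref{hide}.
\end{proof}

\begin{remark}
For $L=\rho=\Delta=1$ and $d=\lceil C\ln(1/\varepsilon)\rceil$, Theorems \ref{upper} and \ref{lower} agree up to a power of $\ln(1/\varepsilon)$. In particular, no bound of the form $2^{o(d)}\varepsilon^{-a}$ with $a<8/3$ holds on the class (A1)--(A3).
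\end{remark}

\section{Discussion}

Let us explain the exponent. A descent from $\xi^0$ may take $\varepsilon^{-2}$ steps of length $\varepsilon$, as in the smooth case. In one step the function can move farther than $R$ only on a set of measure about $\varepsilon^2/R^2$. Outside this set the learned matrices $A(t)$ give an error of order $R/K^2$ after $K$ iterations. On this set the weights $s(t)$ give an error of order $\varepsilon^2/(RK)$. Both errors are of order $\varepsilon^2$ when $K$ and $1/R$ are of order $\varepsilon^{-2/3}$. Section 7 shows that this price may have to be paid anew at every step.

The method keeps the main feature of the approach of \cite{Fom}: the nonsmooth integrand enters only through small problems solved independently at different moments. The relation between the trajectory and its derivative may be imposed exactly, since \eqref{bound} depends on $G$ only through $\Delta$. The proof of the upper bound uses only that $dt$ is a probability measure. Hence the same bound holds on every finite grid with positive quadrature weights summing to one.

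The results have the following limitations.

1) Only rounds are counted. The convex problems \eqref{master} are assumed to be solved exactly. The constants and the power of $d$ have not been optimized, and no numerical experiments were made.

2) If $G$ has a Lipschitz gradient with a fixed constant, the ordinary proximal gradient method has the exponent $2$. The exponent $8/3$ concerns bounds that are uniform in $G$, and so cover exact constraints and arbitrarily large penalties.

3) The set $\mathcal K$ couples the time moments through a large number of parameters, and the hard integrand is in general only measurable in $t$. Theorem~\ref{lower} does not exclude a smaller exponent when $G$ describes only a low-dimensional differential relation, when $d$ is fixed, or when the method is randomized.

4) For a nontrivial superdifferential, Corollary~\ref{dc} concerns one selection, whereas the condition of \cite{Fom} involves all of them. As in \cite{Fom}, a stationary point need not bring the system to the target; this has to be checked from the residuals.

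\section{Conclusion}

For Lipschitz weakly convex integrands and an arbitrary known convex coupling, a deterministic pointwise method was constructed that finds an $\varepsilon$-stationary point in $\varepsilon^{-8/3}$ rounds, up to a polynomial in $d$ and $\ln(1/\varepsilon)$. A matching lower bound was proved for deterministic methods and $d\geqslant C\ln(1/\varepsilon)$. On this class, therefore, pointwise methods can beat the exponent $3$ of smoothing, but no deterministic one attains the exponent $2$ of smooth optimization with a constant polynomial in $d$.

\begin{thebibliography}{99}

\bibitem{BW} {\it B\"ohm A., Wright S. J.} Variable smoothing for weakly convex composite functions // J. Optim. Theory Appl. 2021. V. 188. P. 628--649.

\bibitem{Bub} {\it Bubeck S.} Convex optimization: algorithms and complexity // Foundations and Trends in Machine Learning. 2015. V. 8. P. 231--357.

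\bibitem{CDHS} {\it Carmon Y., Duchi J. C., Hinder O., Sidford A.} Lower bounds for finding stationary points I // Math. Program. 2020. V. 184. P. 71--120.

\bibitem{CP} {\it Chambolle A., Pock T.} A first-order primal-dual algorithm for convex problems with applications to imaging // J. Math. Imaging Vision. 2011. V. 40. P. 120--145.

\bibitem{CST} {\it Cohen M. B., Sidford A., Tian K.} Relative Lipschitzness in extragradient methods and a direct recipe for acceleration // Proc. ITCS. 2021.

\bibitem{DD} {\it Davis D., Drusvyatskiy D.} Stochastic model-based minimization of weakly convex functions // SIAM J. Optim. 2019. V. 29. P. 207--239.

\bibitem{DR} {\it Demyanov V. F., Rubinov A. M.} Constructive nonsmooth analysis. 1995. Frankfurt am Main: Peter Lang.

\bibitem{DJLPY} {\it Dong S., Jiang H., Lee Y. T., Padmanabhan S., Ye G.} Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity // arXiv:2208.03811.

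\bibitem{DP} {\it Drusvyatskiy D., Paquette C.} Efficiency of minimizing compositions of convex functions and smooth maps // Math. Program. 2019. V. 178. P. 503--558.

\bibitem{Fom} {\it Fominyh A. V.} Method of quasidifferential descent in the problem of bringing a nonsmooth system from one point to another // arXiv:2205.00223.

\bibitem{LMYZ} {\it Lin T., Ma S., Ye Y., Zhang S.} An ADMM-based interior-point method for large-scale linear programming // arXiv:1805.12344.

\bibitem{Nem} {\it Nemirovski A.} On parallel complexity of nonsmooth convex optimization // J. Complexity. 1994. V. 10. P. 451--463.

\bibitem{NW} {\it Nisan N., Wigderson A.} Rounds in communication complexity revisited // SIAM J. Comput. 1993. V. 22. P. 211--219.

\bibitem{PL} {\it Pham Dinh T., Le Thi H. A.} Convex analysis approach to d.c. programming: theory, algorithms and applications // Acta Math. Vietnam. 1997. V. 22. P. 289--355.

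\bibitem{RS} {\it Rakhlin A., Sridharan K.} Optimization, learning, and games with predictable sequences // Advances in Neural Information Processing Systems. 2013. V. 26.

\bibitem{She} {\it Sherman J.} Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow // Proc. STOC. 2017. P. 452--460.

\bibitem{TKE} {\it Tarasov S. P., Khachiyan L. G., Erlikh I. I.} The method of inscribed ellipsoids // Soviet Math. Dokl. 1988. V. 37. P. 226--230.

\bibitem{XF} {\it Xiong Z., Freund R. M.} The role of level-set geometry on the performance of PDHG for conic linear optimization // arXiv:2406.01942.

\end{thebibliography}
\end{document}
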